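# Limit Laws for the Error Exponent of Random Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponent of a random code is known to converge in probability to the typical random-coding exponent. We determine the size and the limiting law of its fluctuations under maximum-likelihood decoding. The main theorem covers discrete memoryless channels whose zero-error capacity is zero, at every rate strictly between zero and the mutual information. It applies to all constant-composition ensembles and to i.i.d. ensembles with an optimal input distribution. Two explicit rates $R_1<R_2$ separate three regimes. Below $R_1$, the rescaled error probability has positive semistable limits along subsequences. Between $R_1$ and $R_2$, its relative fluctuations are exponentially small and have semistable limits along subsequences, with a possible Gaussian component for i.i.d. codes on asymmetric channels. Above $R_2$, the error exponent obeys a central limit theorem with exponentially small error. We also find the exact variance exponent of constant-composition codes at all but finitely many rates, give partial extensions to arbitrary i.i.d. ensembles, and prove a Berry–Esseen bound for general channels.

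## I. Introduction

Random coding has been the usual route to good codes since Shannon [1]. Its classical object is the ensemble average of the error probability. For a discrete memoryless channel (DMC), this average decays according to the random-coding exponent [2]–[4], and its subexponential factor has been studied in detail [5], [6].

Barg and Forney [7] showed that, at low rates on the binary symmetric channel (BSC), most codes attain a larger exponent, called the typical random-coding (TRC) exponent. Merhav [8] determined it for constant-composition codes, and Cocco *et al.* [9] bounded it for general channels. Tamir *et al.* [10] bounded the probability of a fixed deviation from it. The main theorem of Truong, Cocco, Font-Segura and Guillén i Fàbregas [11, Th. 1] states that the exponent of an i.i.d. or constant-composition code converges in probability to the TRC exponent. A counterpart for Gilbert–Varshamov ensembles appears in [12].

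These convergence results locate the logarithm of the error probability to within $o(n)$, where $n$ is the blocklength. The limit distributions in [11] concern subexponentially many codewords. At positive rates, [11] excludes a Gaussian limit for the standardized error probability when the TRC exponent exceeds the random-coding exponent. It also gives sufficient conditions for normality, and leaves open which channels and ensembles meet them. We know of no published limit law for a DMC at a positive rate.

In Sec. III we prove the following for DMCs whose zero-error capacity is zero, at positive rates below the mutual information.

- Theorem 1 gives the scale and the limit laws of the error exponent at every such rate, for constant-composition ensembles and for i.i.d. ensembles with an optimal input distribution. Below $R_2$, the limits are in general taken along subsequences.
- Theorem 2 gives the exponential order of the variance of the error probability at all but finitely many rates.
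- Theorem 3 treats arbitrary i.i.d. ensembles. It gives the limit laws below $R_1$, exponentially fast concentration above $R_1$, and normality above $R_2$ under an explicit condition.

For general channels, Theorem 4 in Sec. IV bounds the distance of the error probability from normality using only its variance and the number of codewords.

The pattern of three regimes is known for the random energy model [13], [14], whose terms are independent. Poisson and normal limits for sums over close pairs go back to [15], [16]. Our difficulty is that the error probability is not a sum over pairs, and at high rates is not close to the union bound. We therefore write it as a coverage functional and study its second differences. Normal approximation through second differences is due to Chatterjee [17], see also [18], and Trauthwein [19] developed it under $2+\varepsilon$ moments for Poisson functionals. Our truncation of the likelihoods follows an idea used in [8]. The theorems are proved in Sec. V and the lemmas in the Appendix.

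## II. Preliminaries

Logarithms are natural, and $u_n\doteq v_n$ means $\ln(u_n/v_n)=o(n)$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities involving $n$ are asserted for all large $n$. We write $d_{\rm K}(Y)$ for the Kolmogorov distance between $(Y-\mathbb EY)/\sqrt{\operatorname{Var}Y}$ and a standard normal variable $\mathsf N$.

Let $W(z|a)$ be a DMC and $Q$ an input distribution. We discard unused letters, so $Q>0$. Sequences are denoted by $x,x',y$. The codewords $\mathbf X_1,\dots,\mathbf X_M$ are independent with law $\mu$. In the i.i.d. ensemble, $\mu=Q^n$. In the constant-composition ensemble, $\mu$ is uniform on the class of a type $Q_n\to Q$. We assume $\frac1n\ln M\to R$ with $0<R<I(Q,W)$.

The maximum-likelihood error probability and the error exponent are
$$P_{\rm e}=1-\frac1M\sum_y\max_mW^n(y|\mathbf X_m),\qquad E_n=-\frac1n\ln P_{\rm e}.\tag{1}$$
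This is the error probability under any rule for breaking ties. Counting all ties as errors, as in [11], multiplies it by at most $2$ and changes $E_n$ by at most $(\ln2)/n$. Our limit laws are for (1).

Let $d_{\rm B}(a,a')=-\ln\sum_z\sqrt{W(z|a)W(z|a')}$. As in [11], we assume
$$0<\max_{a,a'}d_{\rm B}(a,a')<\infty.\tag{2}$$

For a joint distribution $V\ll Q\times W$, put $I_Q(V)=D(V\|Q\times V_Y)$ and $\ell(V)=\mathbb E_V\ln W(Y|X)$. It is known [3], [4] that $\mathbb EP_{\rm e}\doteq e^{-nE_{\rm rce}(R)}$ at every rate, where
$$E_{\rm rce}(R)=\min_V\big\{D(V\|Q\times W)+[I_Q(V)-R]^+\big\}.\tag{3}$$
For constant composition, the minimum is restricted to $V_X=Q$. For the i.i.d. ensemble, (3) equals Gallager's $\max_{0\le\rho\le1}\{E_0(\rho,Q)-\rho R\}$.

We will use
$$q(x,x')=\sum_y\min\{W^n(y|x),W^n(y|x')\},\qquad h(x)=\mathbb E\sum_y\min\Big\{W^n(y|x),\max_{j\ge2}W^n(y|\mathbf X_j)\Big\}.\tag{4}$$
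Inside expectations and probabilities, omitted arguments are $\mathbf X_1$ and $\mathbf X_2$.

An ensemble is *regular* at rate $R$ if it has constant composition, or if it is i.i.d. and $Q$ maximizes $E_{\rm rce}(R)$. It is *balanced* if it has constant composition, or if it is i.i.d. uniform on a channel that is symmetric in the sense of [2]. Balanced ensembles are regular, and by symmetry their $h$ is constant.

Let $\mathcal P$ be the set of distributions on pairs of input letters. For constant composition, we require both marginals to equal $Q$. For $\alpha\ge0$, let $P_\alpha$ be the unique minimizer over $\mathcal P$ of $D(P\|Q\times Q)+\alpha\mathbb E_Pd_{\rm B}$, and set
$$R_\alpha=\tfrac12D(P_\alpha\|Q\times Q),\qquad \Delta_\alpha=\mathbb E_{P_\alpha}d_{\rm B}.$$
By uniqueness, $P_\alpha$ is symmetric and continuous in $\alpha$. It is positive, and the Lagrange conditions give
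$$\frac{P_\alpha(a,a')P_\alpha(a',a)}{P_\alpha(a,a)P_\alpha(a',a')}=e^{-2\alpha d_{\rm B}(a,a')}.\tag{5}$$
Thus the $P_\alpha$ are distinct, and $P_\alpha$ is not a product for $\alpha>0$. Comparing the minimizations at two values of $\alpha$ shows that $R_\alpha$ increases strictly from $0$ and that $\Delta_\alpha$ decreases strictly.

## III. Discrete Memoryless Channels

We first describe the normalizations used when $R=R_\alpha$ with $0<\alpha\le2$. Define a scale $b_n$ and a measure $\Pi_n$ on $(0,\infty)$ by
$$b_n=\inf\Big\{u:\tbinom M2\mathbb P[q>u]\le1\Big\},\qquad \Pi_n(B)=\tbinom M2\mathbb P[q/b_n\in B].\tag{6}$$
Lemma 6 shows that $b_n\doteq e^{-n\Delta_\alpha}$. It also shows that every subsequence has a further subsequence along which $\Pi_n$ converges vaguely to a nonzero measure $\Pi$ with
$$\Pi(\zeta t,\infty)=\zeta^{-\alpha}\,\Pi(t,\infty)<\infty\quad\text{for all }t>0\text{ and all }\zeta=e^{-2d_{\rm B}(a,a')}.\tag{7}$$
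In particular, $t^\alpha\Pi(t,\infty)$ lies between two positive constants. Call the channel *nonlattice* if the $d_{\rm B}(a,a')$ are not all integer multiples of one number. In that case $\Pi(t,\infty)=t^{-\alpha}$, and the whole sequence converges.

Let $(t_i)$ be a Poisson process with intensity $\Pi$, and put
$$\mathsf Z_\Pi=\sum_it_i\quad(\alpha<1),\qquad \mathsf Z_\Pi=\lim_{\varepsilon\downarrow0}\Big(\sum_{t_i>\varepsilon}t_i-\int_{(\varepsilon,\infty)}\min\{t,1\}\,d\Pi\Big)\quad(1\le\alpha<2).$$
This variable is semistable of index $\alpha$, and stable in the nonlattice case. Finally, let $\lambda_n^2=M\operatorname{Var}h$ and $v_n^2=\binom M2\mathbb E[q^2;q\le b_n]$, and set
$$m_n=M\,\mathbb EP_{\rm e}-\tbinom M2\mathbb E(q-b_n)^+,\qquad s_n=\begin{cases}b_n+\lambda_n,&1\le\alpha<2,\\ (v_n^2+\lambda_n^2)^{1/2},&\alpha=2.\end{cases}\tag{8}$$

**Theorem 1.** *Assume (2), let $0<R<I(Q,W)$, and let the ensemble be regular at rate $R$. Then $0<R_1<R_2<I(Q,W)$, and the following hold.*

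*(a) If $R>R_2$, then $d_{\rm K}(E_n)$, $d_{\rm K}(P_{\rm e})$ and $\operatorname{Var}E_n$ are all at most $e^{-cn}$. Moreover,*
$$\operatorname{Var}E_n\sim\frac{\operatorname{Var}P_{\rm e}}{n^2(\mathbb EP_{\rm e})^2},\qquad \mathbb EE_n=-\frac1n\ln\mathbb EP_{\rm e}+o\big(\sqrt{\operatorname{Var}E_n}\big).$$

*(b) Let $R=R_\alpha$ with $1\le\alpha<2$. Along every subsequence on which $\Pi_n\to\Pi$ and $b_n/s_n\to\theta$,*
$$\frac{m_n}{s_n}\Big(nE_n-\ln\frac M{m_n}\Big)\xrightarrow{(\rm d)}-\theta\,\mathsf Z_\Pi+(1-\theta)\mathsf N,\tag{9}$$
*where $\mathsf N$ is independent of $\mathsf Z_\Pi$. If $R=R_2$, the left side of (9) converges to $\mathsf N$. In both cases $m_n/M\doteq e^{-nE_{\rm rce}(R)}$ and $s_n/m_n\to0$. The last convergence is exponentially fast if $\alpha>1$.*

*(c) Let $R=R_\alpha$ with $0<\alpha<1$. Along every subsequence on which $\Pi_n\to\Pi$,*
$$nE_n-\ln\frac M{b_n}\xrightarrow{(\rm d)}-\ln\mathsf Z_\Pi.$$

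*Proof:* Sec. V-A.

For these ensembles and rates, Theorem 1 contains [11, Th. 1]. Indeed, $E_n$ is bounded, and it converges in probability to $R+\Delta_\alpha$ in case (c) and to $E_{\rm rce}(R)$ otherwise.

For a balanced ensemble, $\theta=1$. The fluctuations of $nE_n$ in case (b) then have order $e^{-n(R+\Delta_\alpha-E_{\rm rce}(R))+o(n)}$, and $R_2$ is exactly the threshold for a Gaussian limit. This transition cannot be seen in the TRC exponent, which already equals $E_{\rm rce}$ at $R_1$.

We next turn to the variance. For $V\ll Q\times W$, let
$$J(V)=\min\{I_Q(\tilde V):\ \tilde V_Y=V_Y,\ \ell(\tilde V)\ge\ell(V)\},$$
with the additional constraint $\tilde V_X=V_X$ for constant composition. Define
$$E_{\rm var}(R)=\min_{V:\ J(V_{XY})\ge R,\ J(V_{XY'})\ge R}\big\{D(V\|Q\times W\times W)+D(V\|Q\times V_{YY'})\big\}.\tag{10}$$
Here $V$ is a law of $(X,Y,Y')$, with $V_X=Q$ for constant composition, and $Q\times W\times W$ is the law $Q(a)W(z|a)W(z'|a)$.

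For the i.i.d. ensemble, we also need
$$\Gamma_1(P)=\min_{V_{XY\tilde X}:\ V_X=P}\big\{D(V_{Y|X}\|W|P)+[\ell(V_{XY})-\ell(V_{\tilde XY})]^++[I_Q(V_{\tilde XY})-R]^+\big\}.\tag{11}$$
For constant composition, put $\Gamma_1\equiv E_{\rm rce}(R)$. In both cases, let $P^*$ be the unique minimizer of $D(P\|Q)+2\Gamma_1(P)$.

**Theorem 2.** *Assume (2). For either ensemble, any $Q$, and all but finitely many $R\in(0,I(Q,W))$,*
$$\operatorname{Var}P_{\rm e}\doteq e^{-nE_{\rm var}(R)}+M^{-1}\operatorname{Var}h.$$
*For a balanced ensemble, the last term is zero. For an i.i.d. ensemble with $P^*\ne Q$, its exponent is $R+D(P^*\|Q)+2\Gamma_1(P^*)$.*

*Proof:* Sec. V-B.

For a balanced ensemble and such a rate $R>R_2$, the two theorems give the exact speed of concentration:
$$\operatorname{Var}E_n\doteq e^{-n(E_{\rm var}(R)-2E_{\rm rce}(R))}.$$

As an example, take the BSC with crossover probability $0.11$ and uniform $Q$. Then $R_1\approx0.013$ and $R_2\approx0.049$ nats, while the critical rate is about $0.120$ and the capacity about $0.347$. The Gaussian regime thus covers most rates, including those at which the union bound is exponentially loose.

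The next result drops the optimality of $Q$.

**Theorem 3.** *Assume (2), and consider the i.i.d. ensemble with any $Q$ and $0<R<I(Q,W)$.*

*(a) If $R<R_1$, the conclusion of Theorem 1(c) holds.*

*(b) If $R>R_1$, then $\mathbb E\,|nE_n+\ln\mathbb EP_{\rm e}|\le e^{-cn}$.*

*(c) If $R>R_2$ and $D(P^*\|Q)<R$, the conclusion of Theorem 1(a) holds. The second condition is satisfied whenever $2E_{\rm rce}(R)<R$.*

*Proof:* Sec. V-C.

For a suboptimal $Q$, we do not determine the limit law at the rates excluded from (a) and (c).

## IV. General Channels

Now let the channel have jointly measurable densities with respect to a $\sigma$-finite measure on a standard Borel output space, so that the sum in (1) becomes an integral. No product structure is assumed. The $M\ge2$ codewords are independent with an arbitrary common law.

**Theorem 4.** *There is an absolute constant $C$ such that, whenever $\operatorname{Var}P_{\rm e}>0$,*
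$$d_{\rm K}(P_{\rm e})\le C\left(\frac{\ln^3M}{M^2\operatorname{Var}P_{\rm e}}\right)^{1/5}.\tag{12}$$

*Proof:* Sec. V-D.

The error probability is therefore asymptotically normal whenever $\operatorname{Var}(MP_{\rm e})/\ln^3M\to\infty$. Apart from the logarithm, this condition cannot be weakened in general. On a noiseless channel with $M^2$ equiprobable inputs, $MP_{\rm e}$ has a Poisson limit and its variance tends to $1/2$. For noiseless channels the problem is that of occupancy, where a sharper bound is known for equiprobable inputs [20].

## V. Proofs of Theorems

We begin with tools valid for every channel with finite alphabets. The standardized versions of two variables $Y,Y'$ differ in $L^2$ by at most $2\|Y-Y'\|_2/\sqrt{\operatorname{Var}Y}$. Chebyshev's inequality then gives
$$d_{\rm K}(Y')\le d_{\rm K}(Y)+4\big(\|Y-Y'\|_2/\sqrt{\operatorname{Var}Y}\big)^{2/3}.\tag{13}$$

Let $\Psi$ be a permutation-invariant function of finite lists of words. We also write $\Psi$ for $\Psi(\mathbf X_1,\dots,\mathbf X_M)$. With $\mathcal C'=(\mathbf X_3,\dots,\mathbf X_M)$, define
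$$\psi(x)=\mathbb E[\Psi|\mathbf X_1=x]-\mathbb E\Psi,\qquad \hat\Psi=\Psi-\mathbb E\Psi-\sum_i\psi(\mathbf X_i),$$
$$K_\Psi(x,x')=\Psi(x,x',\mathcal C')-\Psi(x,\mathcal C')-\Psi(x',\mathcal C')+\Psi(\mathcal C').$$
We call $\sum_i\psi(\mathbf X_i)$ the linear part of $\Psi$. It is orthogonal to $\hat\Psi$.

**Lemma 1.** *For $1\le\beta\le2$, we have $\mathbb E|\hat\Psi|^\beta\le32M^2\,\mathbb E|K_\Psi|^\beta$.*

*Proof:* Appendix A.

**Lemma 2.** *Let $1<p\le2$ and $\sigma^2=\operatorname{Var}\Psi>0$. Suppose that $|K_\Psi|\le\bar K$ for a deterministic symmetric kernel $\bar K$. Let $\omega$ be $M$ times the operator norm of $\bar K$ on $L^2(\mu)$, and put $S(x)=M\int K_\Psi(x,\cdot)^2d\mu$. If*
$$\Theta:=\frac{M\mathbb E|\psi|^{2p}+M^2\mathbb E|K_\Psi|^{2p}+M\mathbb ES^p}{\sigma^{2p}}+\Big(\frac\omega\sigma\Big)^p\le1,$$
*then $d_{\rm K}(\Psi)\le C_p\Theta^{1/(2p+1)}$ and $\|\Psi-\mathbb E\Psi\|_{2p}\le C_p\sigma$, where $C_p$ depends only on $p$.*

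*Proof:* Appendix B.

We now express $F=MP_{\rm e}$ as a coverage functional. For $t>0$, let $A_{y,t}=\{x\in\operatorname{supp}\mu:W^n(y|x)\ge t\}$. For a nonempty set $A$, let $\nu(A)$ be the sum over $y$ of the Lebesgue measure of $\{t:A_{y,t}=A\}$. Write $\mu_A=\mu(A)$, and let $N_A$ count the codewords in $A$. Integration over $t$ gives
$$F=\sum_A\nu(A)(N_A-1)^+,\qquad \sum_{A\ni x}\nu(A)=1,\qquad \sum_{A\ni x,x'}\nu(A)=q(x,x').\tag{14}$$

For $1\le L\le\infty$, let $\nu_L(A)=\nu(A)\mathbf 1\{M\mu_A\le L\}$, and define
$$F_L=\sum_A\big[\nu(A)(N_A-1)+\nu_L(A)\mathbf 1\{N_A=0\}\big],\qquad h_L(x)=1-\sum_{A\ni x}\nu_L(A)(1-\mu_A)^{M-1}.$$
Then $F_\infty=F$ and $h_\infty=h$. Since $\sum_A\nu(A)\mu_A=1$, the discarded sets have total $\nu$-mass at most $M$. Hence, for $r\ge1$,
$$\|F-F_L\|_r\le Me^{-L/r},\qquad 0\le h_L-h\le e^{-L/2}.\tag{15}$$

For $\Psi=F_L$ we have $\psi=h_L-\mathbb Eh_L$, and the second difference is
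$$K(x,x')=\sum_{A\ni x,x'}\nu_L(A)\,\mathbf 1\{\mathbf X_3,\dots,\mathbf X_M\notin A\}.$$
Put $\bar K(x,x')=\sum_{A\ni x,x'}\nu_L(A)$. Comparing the sums term by term gives
$$0\le K\le\bar K\le q\le1,\qquad q(x,x')-\mathbb EK(x,x')\le h_L(x),\qquad M\!\int\!\bar K(x,\cdot)\,d\mu\le L\min\{1,3h_L(x)\}.\tag{16}$$
The last bound uses $\min\{1,M\mu_A\}\le3(1-(1-\mu_A)^{M-1})$. We also have
$$\tfrac12M\,\mathbb Eh\le\mathbb EF\le M\,\mathbb Eh,\qquad \tbinom M2\mathbb EK\le\mathbb EF.\tag{17}$$
For the first two inequalities, add the codewords one at a time. The expected increment after $k$ words is $\sum_A\nu(A)\mu_A(1-(1-\mu_A)^k)$. This is concave in $k$ and increases from $0$ at $k=0$ to $\mathbb Eh$ at $k=M-1$. For the last inequality, keep only the sets with $N_A=2$ in (14).

The next lemma reverses Lemma 1 for $\beta=2$.

**Lemma 3.** *If $1\le L\le M/4$, then $M^2\mathbb EK^2\le256L^2\operatorname{Var}F_L+2(M\,\mathbb E\bar K)^2$.*

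*Proof:* Appendix C.

The remaining lemmas concern a DMC satisfying (2), with either ensemble and any $Q$. By the method of types, an attainable joint type $P$ of two codewords has probability $\doteq e^{-nD(P\|Q\times Q)}$. Given a first codeword of type $P_X$, the exponent decreases by $D(P_X\|Q)$. Every point of $\mathcal P$ is a limit of attainable types, and these have no other limit points.

**Lemma 4.** *Uniformly over pairs $(x,x')$ with joint type $P$,*
$$q(x,x')\doteq e^{-n\Gamma(P)},\qquad h(x)\doteq e^{-n\Gamma_1(P_X)},$$
*where $\Gamma$ and $\Gamma_1$ are finite, continuous and convex. Moreover, $\Gamma(P)\ge\mathbb E_Pd_{\rm B}$, with equality if $P$ is symmetric.*

*Proof:* Appendix D.

Consequently, $P_\alpha$ is also the unique minimizer over $\mathcal P$ of $D(P\|Q\times Q)+\alpha\Gamma(P)$.

**Lemma 5.** *Let $L=n^2$, and write $E_{\rm var}(R+)$ for the right limit of $E_{\rm var}$. Then*
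$$e^{-nE_{\rm var}(R+)-o(n)}\le\mathbb EK^2\le e^{-nE_{\rm var}(R)+o(n)},\qquad E_{\rm var}(R+)<2R+2E_{\rm rce}(R).$$

*Proof:* Appendix E.

When $R=R_\alpha$, call a pair of words *near* if its joint type is within total variation distance $\eta$ of $P_\alpha$, and *far* otherwise.

**Lemma 6.** *Let $R=R_\alpha$ with $0<\alpha\le2$.*

*(i) We have $b_n\doteq e^{-n\Delta_\alpha}$ and $M^2\mathbb E(q/b_n)^\alpha\doteq1$. For each $\eta>0$ and all $\beta$ close enough to $\alpha$, $M^2\mathbb E[(q/b_n)^\beta;\text{far}]\le e^{-cn}$.*

*(ii) For each $\gamma>0$, $\Pi_n(t,\infty)\le Ct^{-\alpha}\max\{t^\gamma,t^{-\gamma}\}$, uniformly in $t>0$.*

*(iii) Every vague limit point $\Pi$ of $\Pi_n$ satisfies (7) and $\Pi(1,\infty)\le1\le\Pi[1,\infty)$. For a nonlattice channel, $\Pi(t,\infty)=t^{-\alpha}$.*

*Proof:* Appendix F.

### A. Proof of Theorem 1

#### 1) Preliminary bounds

Since $(N-1)^+\le\binom N2$, (14) gives $F\le\sum_{i<j}q(\mathbf X_i,\mathbf X_j)$. Hence $E_{\rm rce}(R)\ge2R_1+\Delta_1-R$ at every rate. For $1\le\alpha\le2$, the optimality of $P_\alpha$ gives $\Delta_1-\Delta_\alpha\ge\frac2\alpha(R_\alpha-R_1)\ge R_\alpha-R_1$. Therefore
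$$E_{\rm rce}(R_\alpha)\ge\Delta_\alpha+R_1,\qquad 1\le\alpha\le2.\tag{18}$$
In particular $E_{\rm rce}(R_2)>0$, so $R_2<I(Q,W)$.

For the i.i.d. ensemble, let $\rho\in(0,1]$ attain Gallager's maximum. Put $G(z)=\sum_aQ(a)W(z|a)^{1/(1+\rho)}$ and $g(a)=\sum_zW(z|a)^{1/(1+\rho)}G(z)^\rho$. The bound $\min\{w,\max_jw_j\}\le w^{1/(1+\rho)}(\sum_jw_j^{1/(1+\rho)})^\rho$ and Jensen's inequality give
$$h(x)\le M^\rho\prod_{i=1}^ng(x_i).\tag{19}$$
If $Q$ maximizes $E_{\rm rce}(R)$, it also maximizes $E_0(\rho,\cdot)$. Then $g\equiv e^{-E_0(\rho,Q)}$ by Gallager's optimality conditions [2, Th. 5.6.5].

Thus every regular ensemble has $\max_xh(x)\doteq e^{-nE_{\rm rce}(R)}$, and so $\Gamma_1\ge E_{\rm rce}(R)$. By (17), $E_{\rm rce}(R)=\min_P\{D(P\|Q)+\Gamma_1(P)\}$ for any $Q$. It follows that regular ensembles have $P^*=Q$.

#### 2) Proof of part (a)

We use only $R>R_2$ and $D(P^*\|Q)<R$. Take $L=n^2$ and $\sigma^2=\operatorname{Var}F_L$. The errors in (15) are superexponentially small, so we write $h$ for $h_L$.

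By Lemma 5 and (17), $M^2\mathbb EK^2\ge e^{cn}(\mathbb Eh)^2$. By (16), $M\mathbb E\bar K\le3L\,\mathbb Eh$. Lemmas 1 and 3 therefore give, at every rate in $(0,I(Q,W))$,
$$\max\Big\{M\operatorname{Var}h,\ \frac{M^2\mathbb EK^2}{512L^2}\Big\}\le\sigma^2\le M\operatorname{Var}h+32M^2\mathbb EK^2,\qquad \sigma\ge e^{cn}\,\mathbb Eh.\tag{20}$$

A sequence decays exponentially if every subsequence has a further subsequence that does. We may thus assume that $\frac1n\ln\sigma\to\kappa$, where $-E_{\rm rce}(R)<\kappa\le R$. The functions
$$\varphi_1(P)=R-D(P\|Q)-2\Gamma_1(P),\qquad \varphi_2(P)=2R-D(P\|Q\times Q)-2\Gamma(P)$$
are continuous and strictly concave. Their maximizers are $P^*$ and $P_2$, respectively.

*Single codewords.* On the open set $\{\Gamma_1<E_{\rm rce}(R)\}$, approximating types have $h\ge2\mathbb Eh$. So (20) gives $\varphi_1\le2\kappa$ there. A point of equality is a local maximum, and hence equals $P^*$.

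Equality cannot occur on the compact subset $\{\Gamma_1\le-\kappa\}$. Indeed, it would give $\varphi_1(P^*)\ge R-D(P^*\|Q)+2\kappa>2\kappa$. By compactness, $\varphi_1\le2\kappa-5\delta$ on $\{\Gamma_1\le-\kappa+4\delta\}$ for all small $\delta>0$. For such a $\delta$ and $\tau_0=e^{-3\delta n}\sigma$, we obtain
$$\mathbb Eh\le\tau_0,\qquad M\,\mathbb E[h^2;h>\tau_0]\le e^{-4\delta n}\sigma^2.\tag{21}$$

*Pairs of codewords.* On the relatively open set $\mathcal O=\{P\in\mathcal P:\Gamma(P)<\Gamma_1(P_X)\}$, approximating types have $\mathbb EK(x,x')\ge q(x,x')/2$ by (16). So (20) gives $\varphi_2\le2\kappa$ on $\mathcal O$, with equality possible only at $P_2$. We now label each ordered pair $(x,x')$ as good or bad.

1. If $q\le e^{\delta n}h(x)$ and $h(x)\le\tau_0$, the pair is good. Then $q\le e^{-2\delta n}\sigma$. By (16), these pairs contribute at most $3Le^{\delta n}\tau_0^2$ to $M\int\bar K(x,\cdot)^2d\mu$.

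2. If $q\le e^{\delta n}h(x)$ and $h(x)>\tau_0$, the pair is bad. By (16) and (21), these pairs contribute at most $3Le^{-3\delta n}\sigma^2$ to $M^2\mathbb E\bar K^2$.

3. The types of the remaining pairs accumulate in the compact set $\mathcal O_\delta=\{\Gamma(P)\le\Gamma_1(P_X)-\delta\}\subset\mathcal O$. If $\varphi_2<2\kappa$ throughout $\mathcal O_\delta$, all these pairs are bad. Otherwise $\varphi_2(P_2)=2\kappa$. In that case, the pairs with type in a small fixed neighborhood of $P_2$ are good, and the rest are bad.

In the third class, the bad pairs contribute at most $e^{-cn}\sigma^2$ to $M^2\mathbb Eq^2$, by compactness. The good pairs satisfy $h(x)\le q\le e^{-cn}\sigma$, because $-\Gamma(P_2)=\kappa-(R-R_2)$. For every $x$, they contribute at most $e^{-cn}\sigma^2$ to $M\int q(x,\cdot)^2d\mu$. Indeed, a type $P$ contributes the exponent $\varphi_2(P)-R+D(P_X\|Q)$, which at $P_2$ is at most $2\kappa-(R-R_2)$.

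Thus, for $\tau=e^{-cn}\sigma$ with $c$ small enough,
$$\mathbb Eh\le\tau,\qquad M\,\mathbb E[h^2;h>\tau]\le\tau^2,\qquad M^2\,\mathbb E[\bar K^2;\text{bad}]\le\tau^2,\tag{22}$$
$$\max\{q(x,x'),h(x)\}\le\tau\ \text{ on good pairs},\qquad \max_xM\!\int\!\bar K(x,\cdot)^2\,\mathbf 1_{\rm good}\,d\mu\le\tau^2.\tag{23}$$

*Normal approximation.* The restriction of $\bar K$ to $\{h\le\tau\}^2$ is symmetric, with row integrals at most $3L\tau/M$. This bounds its operator norm. The remainder has Hilbert–Schmidt norm at most $2\tau/M$, since pairs with $h(x)>\tau$ are bad. Hence $\omega\le(3L+2)\tau$.

Since $h\le1$, $K\le1$ and $S\le L$, splitting each expectation according to (22) and (23) gives
$$M\mathbb E|\psi|^{2p}+M^2\mathbb EK^{2p}+M\mathbb ES^p\le C\tau^{2p-2}\big(\sigma^2+M^2\mathbb EK^2\big)+CL\tau^2.$$
By (20),
$$\Theta\le CL^2\big[(\tau/\sigma)^{2p-2}+(\tau/\sigma)^2\sigma^{2-2p}\big].$$
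As $\sigma\ge e^{-Cn}$, this is exponentially small for some $p>1$ close to $1$. Lemma 2, (13) and (15) now give $d_{\rm K}(F)\le e^{-cn}$. They also give $\|T\|_{2p}\le C$, where $T$ is the standardized version of $F$.

*Passage to the logarithm.* Splitting the upper bound in (20) in the same way, and using (16) and (17), we get
$$\sigma^2\le\tau M\,\mathbb Eh+32\tau M^2\mathbb E\bar K+33\tau^2\le CL\tau\,\mathbb EF+33\tau^2.$$
Thus $\epsilon_n:=\sqrt{\operatorname{Var}F}/\mathbb EF\le e^{-cn}$. Every code satisfies $e^{-Cn}\le q(\mathbf X_1,\mathbf X_2)\le F\le M$. For $u=F/\mathbb EF-1$, treating $|u|\le1/2$ and $|u|>1/2$ separately therefore gives
$$|\ln(1+u)-u|\le Cn|u|^p,\qquad 1\le p\le2.\tag{24}$$
Since $u=\epsilon_nT$,
$$\big\|\epsilon_n^{-1}\ln(F/\mathbb EF)-T\big\|_2\le Cn\,\epsilon_n^{p-1}\|T\|_{2p}^p\le e^{-cn}.$$
Together with (13), this proves all the claims in part (a).

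#### 3) A Poisson limit

From now on, $L=\infty$ and $R=R_\alpha$. We can choose $c_0>0$ and then $\eta>0$ so that
$$M\max_x\mathbb P[(x,\mathbf X_2)\text{ is near}]\le e^{-2c_0n},\qquad M^2\mathbb E[(q/b_n)^\beta;\text{near}]\le e^{c_0n}\quad(\alpha\le\beta\le2).\tag{25}$$
For the first bound, the exponent at $P_\alpha$ is $-R+D(P_{\alpha,X}\|Q)=-\frac12I_{P_\alpha}(X;X')<0$. The second follows from Lemma 6(i) and the continuity of $\Gamma$. If $\alpha\ge1$, regularity and (18) allow us to require also
$$\max_xh(x)\le e^{-2c_0n}\min\Big\{b_n,\ \min_{\rm near}q\Big\}.\tag{26}$$

Suppose that $\Pi_n\to\Pi$, and fix $\varepsilon\in(0,1)$ with $\Pi\{\varepsilon\}=0$. Call a pair of codewords *large* if it is near and $q>\varepsilon b_n$. Let $U$ be the sum of $q$ over the large pairs.

Consider the numbers of large pairs with $q/b_n$ in given disjoint intervals whose endpoints are not atoms of $\Pi$. A joint factorial moment of order $k$ is a sum over $k$-tuples of distinct pairs, which we view as graphs on the messages. By Lemma 6, the tuples of disjoint pairs contribute the corresponding Poisson moment plus $o(1)$.

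In any other graph, keep a spanning forest. The first edge of each tree contributes a factor $O(1)$. Each further vertex contributes at most $e^{-2c_0n}$, by (25). These graphs therefore contribute $o(1)$. It follows that the large pairs are disjoint with probability tending to one, and that
$$U/b_n\xrightarrow{(\rm d)}\sum_{t_i>\varepsilon}t_i.\tag{27}$$

When the large pairs are disjoint, $F\ge U$. Indeed, a set $A$ containing $k\ge1$ of them has $N_A-1\ge k$ in (14).

#### 4) Proof of part (c)

By Lemma 6(i), with probability tending to one no far pair has $q>\varepsilon b_n$. Hence, with probability tending to one,
$$0\le F-U\le\sum_{i<j}q(\mathbf X_i,\mathbf X_j)\,\mathbf 1\{q(\mathbf X_i,\mathbf X_j)\le\varepsilon b_n\}.$$
By Lemma 6(ii), the right side has mean at most $Cb_n\varepsilon^{(1-\alpha)/2}$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ in (27) shows that $F/b_n$ converges in distribution to $\mathsf Z_\Pi$. This limit is almost surely positive, because $\Pi$ has infinite mass. Taking logarithms proves part (c). Regularity was not used.

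#### 5) Proof of part (b)

Let $\Lambda_n=\sum_i(h(\mathbf X_i)-\mathbb Eh)$ be the linear part of $F$. Its variance is $\lambda_n^2$. For any symmetric kernel $0\le r\le q\mathbf 1_{\rm near}$, the Cauchy–Schwarz inequality and (25) bound the variance of the linear part of $\sum_{i<j}r(\mathbf X_i,\mathbf X_j)$ by
$$M^3\,\mathbb E\big(\mathbb E[r|\mathbf X_1]\big)^2\le e^{-c_0n}b_n^2.\tag{28}$$
By (16), (25) and (26), for $\alpha\le\beta\le2$,
$$M^2\mathbb E[(q-K)^\beta;\text{near}]\le M^2\mathbb E[q^{\beta-1}h;\text{near}]\le e^{-c_0n}b_n^\beta.\tag{29}$$

*The case $1\le\alpha<2$.* Choose $\beta\in(\alpha,2)$ as in Lemma 6(i). Apply Lemma 1 to $\Psi=F-U$, whose second difference is $K-q\mathbf 1_{\rm large}$. Large pairs are controlled by (29), far pairs by Lemma 6(i), and pairs with $q\le\varepsilon b_n$ by Lemma 6(ii). We obtain
$$\limsup_n\mathbb E|\hat\Psi/b_n|^\beta\le C\varepsilon^{(\beta-\alpha)/2}.$$
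Lemma 6(i) also gives
$$\mathbb EU-\tbinom M2\mathbb E(q-b_n)^+=b_n\int_{(\varepsilon,\infty)}\min\{t,1\}\,d\Pi_n+o(b_n).$$
Using (28), we arrive at
$$\frac{F-m_n-\Lambda_n}{b_n}=\frac U{b_n}-\int_{(\varepsilon,\infty)}\min\{t,1\}\,d\Pi_n+\frac{\hat\Psi}{b_n}+o_{\mathbb P}(1).$$

If $\theta<1$, then $\Lambda_n/\lambda_n$ converges to $\mathsf N$, by (26) and Lindeberg's theorem. To prove independence, weight the ensemble by $f(\Lambda_n/s_n)$, where $f$ is Lipschitz with values in $[1,2]$. By (26), removing $2k$ summands from $\Lambda_n$ changes this weight by $o(1)$. The factorial moments above therefore have the same limits under the normalized weighted law. Hence $U/b_n$ and $\Lambda_n/s_n$ are asymptotically independent. Letting $\varepsilon\downarrow0$ gives
$$\frac{F-m_n}{s_n}\xrightarrow{(\rm d)}\theta\,\mathsf Z_\Pi+(1-\theta)\mathsf N.\tag{30}$$

*The case $\alpha=2$.* Every limit point $\Pi$ has $\int_0^1t^2d\Pi=\infty$, so $v_n/b_n\to\infty$. Apply Lemma 1 with $\beta=2$ to $F$ minus the sum of $q$ over all near pairs, and use (28), (29) and Lemma 6(i). Since $M^2\mathbb E[q;q>b_n]=O(b_n)$ by Lemma 6(ii), this gives
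$$F-m_n=\Lambda_n+U'-\mathbb EU'+O_{\mathbb P}(b_n),$$
where $U'$ is the sum of $q$ over the near pairs with $q\le b_n$.

By (28) and Lemma 6(i), $\operatorname{Var}(\Lambda_n+U')\sim s_n^2$. For $\Psi=\Lambda_n+U'$, (25) and (26) show that $|\psi|$, $K_\Psi$, $\sqrt S$ and $\omega$ are all at most $Cb_n$. Also, $M^2\mathbb EK_\Psi^2\le4v_n^2$. Lemma 2 with $p=2$ thus applies with $\Theta\le Cb_n^2/s_n^2\to0$. Hence $(F-m_n)/s_n$ converges to $\mathsf N$.

*Passage to the logarithm.* By regularity, $\lambda_n\le\sqrt M\max_xh(x)\doteq\mathbb EF/\sqrt M$.

If $\alpha>1$, take $\alpha'\in(1,\alpha)$ close to $\alpha$. Pairs whose type tends to $P_{\alpha'}$ have $\mathbb EK(x,x')\ge q(x,x')/2$, by (16) and (26). By (17) and the optimality of $P_{\alpha'}$,
$$\lim_n\tfrac1n\ln\mathbb EF\ge2R_\alpha-2R_{\alpha'}-\Delta_{\alpha'}\ge-\Delta_\alpha+(\alpha'-1)(\Delta_{\alpha'}-\Delta_\alpha)>-\Delta_\alpha.$$
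Here $m_n=\mathbb EF-O(b_n)$, and $v_n\doteq b_n$ when $\alpha=2$. Therefore $m_n\sim\mathbb EF$ and $s_n/m_n\le e^{-cn}$.

If $\alpha=1$, then $m_n\le\mathbb EF\le M^2\mathbb Eq\doteq b_n$, so $s_n\sim b_n$. Since $\int_0^1t\,d\Pi=\infty$, the bound $F\ge U$ and (27) show that $F/b_n\to\infty$ in probability. By (30), $m_n/b_n\to\infty$.

In both cases $m_n\doteq\mathbb EF$ and $s_n/m_n\to0$. Part (b) follows by expanding $nE_n-\ln(M/m_n)=-\ln(F/m_n)$ to first order. ∎

### B. Proof of Theorem 2

By (15) and (20), $\operatorname{Var}P_{\rm e}\doteq\mathbb EK^2+M^{-1}\operatorname{Var}h$ when $L=n^2$. Lemma 5 then gives the claim at every continuity point of $E_{\rm var}$.

The function $E_{\rm var}$ is defined by a first-order formula in the real field with exponentiation. This structure is o-minimal [21], and a function of one variable definable in an o-minimal structure has finitely many discontinuities [22, Ch. 3].

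If $P^*\ne Q$, then $\Gamma_1(P^*)<\Gamma_1(Q)$. In the identity $\operatorname{Var}h=\frac12\mathbb E(h(\mathbf X_1)-h(\mathbf X_2))^2$, keep only types tending to $P^*$ and $Q$, respectively. This gives $\operatorname{Var}h\doteq\mathbb Eh^2\doteq e^{-n[D(P^*\|Q)+2\Gamma_1(P^*)]}$. ∎

### C. Proof of Theorem 3

Part (a) and the first claim of part (c) were proved in Sec. V-A. The second claim of part (c) follows from
$$D(P^*\|Q)\le\min_P\{D(P\|Q)+2\Gamma_1(P)\}\le2E_{\rm rce}(R).$$

For part (b), take $L=n^2$. With the notation of (19), let $V(a,z)$ be the distribution proportional to $Q(a)W(z|a)^{1/(1+\rho)}G(z)^\rho$. Its input marginal is proportional to $Qg$. We claim that $D(V_X\|Q)<R$.

If $\rho<1$, then $R=\partial_\rho E_0=D(V_X\|Q)+I_V(X;Y)$, and $V$ is not a product, by (2). If $\rho=1$, then $V_X$ is the marginal of $P_1$, so $D(V_X\|Q)\le R_1<R$. This proves the claim.

By (19), for $1\le\beta\le2$,
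$$\limsup_n\frac1n\ln\frac{M\,\mathbb Eh^\beta}{(\mathbb EF)^\beta}\le(1-\beta)R+\ln\sum_aQ(a)g(a)^\beta-\beta\ln\sum_aQ(a)g(a).$$
The right side vanishes at $\beta=1$, where its derivative is $D(V_X\|Q)-R<0$. It is thus at most $-2\delta(\beta-1)$, for some $\delta>0$ and all $\beta>1$ close to $1$.

By (16), the pairs with $q\le e^{\delta n}h(x)$ contribute at most $3Le^{\delta(\beta-1)n}M\,\mathbb Eh^\beta$ to $M^2\mathbb EK^\beta$. The types of the other pairs accumulate in the compact set $\mathcal O_\delta\subset\mathcal O$ of Sec. V-A.

On $\mathcal O$, (16) and (17) give
$$\varphi(P):=2R-D(P\|Q\times Q)-\Gamma(P)\le R-E_{\rm rce}(R).$$
By concavity, equality can hold only at $P_1$. In that case $-\Gamma(P_1)=R-E_{\rm rce}(R)-2(R-R_1)$. By compactness, $\varphi-(\beta-1)\Gamma<\beta(R-E_{\rm rce}(R))$ on $\mathcal O_\delta$ for all $\beta>1$ close to $1$.

For such a $\beta$, we have shown that $M\mathbb Eh^\beta+M^2\mathbb EK^\beta\le e^{-cn}(\mathbb EF)^\beta$. Apply Lemma 1 to $F_L$ and the von Bahr–Esseen inequality (Appendix A) to its linear part. With (15), this gives $\|F/\mathbb EF-1\|_\beta\le e^{-cn}$. Part (b) follows from (24) with $p=1$. ∎

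### D. Proof of Theorem 4

First let the alphabets be finite, and take $L=4\ln M$. We may assume that $\operatorname{Var}F\ge C_1L^3$ for a large absolute constant $C_1$, since (12) is otherwise trivial. As $\operatorname{Var}F\le M^2$, the number $M$ is then large, and $L\le M/4$. By (15), $\|F-F_L\|_2\le1$, so $\sigma^2=\operatorname{Var}F_L\ge\frac14\operatorname{Var}F$.

By (16), we have $|\psi|\le1$, $K\le1$, $S\le L$ and $\omega\le L$. Lemma 3 gives $M^2\mathbb EK^2\le258L^2\sigma^2$. With $p=2$,
$$\Theta\le\frac{\sigma^2+258(1+L)L^2\sigma^2}{\sigma^4}+\frac{L^2}{\sigma^2}\le\frac{CL^3}{\sigma^2}.$$
Lemma 2 and (13) now give (12).

In general, the density $w(\cdot|x)$ is a measurable map into a separable $L^1$ space. It can be approximated in $\mu$-mean by maps $w'$ that take finitely many values, each a simple probability density. Each such $w'$ is equivalent to a channel with finite alphabets, and
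$$|P_{\rm e}-P_{\rm e}'|\le\frac1M\sum_m\|w(\cdot|\mathbf X_m)-w'(\cdot|\mathbf X_m)\|_1.$$
The bounded variables $P_{\rm e}'$ therefore converge to $P_{\rm e}$ in $L^2$, and (12) passes to the limit. ∎

## Appendix

### A. Proof of Lemma 1

The von Bahr–Esseen inequality [23] states that martingale differences satisfy $\mathbb E|\sum_kd_k|^\beta\le2\sum_k\mathbb E|d_k|^\beta$ for $1\le\beta\le2$.

Let $\delta_j$ subtract from a variable its average over $\mathbf X_j$. Group the terms of the Hoeffding decomposition by their two largest indices. This gives
$$\hat\Psi=\sum_k\sum_{j<k}\xi_{jk},\qquad \xi_{jk}=\mathbb E[\delta_j\delta_k\Psi\,|\,\mathbf X_1,\dots,\mathbf X_j,\mathbf X_k].$$
The outer sum is a martingale in $k$. Given $\mathbf X_k$, the inner sum is a martingale in $j$. Since $\delta_1\delta_2\Psi=\delta_1\delta_2K_\Psi(\mathbf X_1,\mathbf X_2)$, symmetry gives $\|\xi_{jk}\|_\beta\le4\|K_\Psi\|_\beta$. Two applications of the inequality yield the constant $4\cdot4^\beta\binom M2\le32M^2$. ∎

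### B. Proof of Lemma 2

Let $\mathcal F_k$ be generated by $\mathbf X_1,\dots,\mathbf X_k$. Let $d_k$ be the martingale differences of $\Psi$, and put $\Sigma=\sum_k\mathbb E[d_k^2|\mathcal F_{k-1}]$. The inequalities of Heyde and Brown [24] and of Burkholder [25, Th. 21.1], valid for any martingale, state that
$$d_{\rm K}(\Psi)\le C_p\Big(\frac{\sum_k\mathbb E|d_k|^{2p}+\mathbb E|\Sigma-\sigma^2|^p}{\sigma^{2p}}\Big)^{\frac1{2p+1}},\qquad \mathbb E\Big|\sum_kd_k\Big|^{2p}\le C_p\Big(\mathbb E\Sigma^p+\sum_k\mathbb E|d_k|^{2p}\Big).$$
It suffices to bound both terms of the numerator by $C_p\Theta\sigma^{2p}$.

Define
$$f_k(x)=\mathbb E\big[\Psi(x,\mathbf X_1,\dots,\mathbf X_{M-1})-\Psi(\mathbf X_1,\dots,\mathbf X_{M-1})\,\big|\,\mathcal F_{k-1}\big],\qquad g_k=f_k-\int f_k\,d\mu.$$
By symmetry, $d_k=g_k(\mathbf X_k)$ and $g_1=\psi$. For $j<k$, define $f_k^{(j)}$ and $g_k^{(j)}$ by deleting $\mathbf X_j$ from both lists. Then
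$$f_k(x)=f_k^{(j)}(x)+K_{jk}(x,\mathbf X_j),$$
where $K_{jk}$ is a conditional expectation of a copy of $K_\Psi$. Neither $f_k^{(j)}$ nor the kernel $K_{jk}$ involves $\mathbf X_j$, and $|K_{jk}|\le\bar K$. By Jensen's inequality,
$$\Big\|\int K_{jk}(x,\cdot)^2d\mu\Big\|_p\le\frac{\|S(x)\|_p}M.\tag{31}$$

For fixed $x$, the sequence $f_k(x)$ is a martingale. Its $j$th increment is $K_{j,j+1}(x,\mathbf X_j)$, centered over $\mathbf X_j$. Burkholder's inequality and (31) give
$$\mathbb E|f_k(x)-f_1(x)|^{2p}\le C_p\big(\mathbb ES(x)^p+M\,\mathbb E|K_\Psi(x,\mathbf X_2)|^{2p}\big).$$
Integrating over $x$ and summing over $k$ gives $\sum_k\mathbb E|d_k|^{2p}\le C_p\Theta\sigma^{2p}$.

Below, inner products and unmarked norms are in $L^2(\mu)$, so that $\Sigma=\sum_k\|g_k\|^2$. For each $j$, the variable $\Sigma$ equals $2Y_j+Y_j'$ plus a term not involving $\mathbf X_j$, where
$$Y_j=\sum_{k>j}\langle g_k^{(j)},K_{jk}(\cdot,\mathbf X_j)\rangle,\qquad Y_j'=\sum_{k>j}\|g_k-g_k^{(j)}\|^2.$$
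By (31), $\mathbb E(Y_j')^p\le\mathbb ES^p$. Each $K_{jk}$ has operator norm at most $\omega/M$. Integrating first over $\mathbf X_j$ therefore gives
$$\mathbb EY_j^2\le\frac{\omega^2}M\,\mathbb E\sum_{k>j}\|g_k^{(j)}\|^2\le\frac{2\omega^2}M(\sigma^2+\mathbb ES)\le\frac{4\omega^2\sigma^2}M,$$
where the last step uses $\Theta\le1$.

The $j$th martingale difference of $\Sigma$ equals that of $2Y_j+Y_j'$. We bound the sum of the differences of the $Y_j$ in $L^2$ by orthogonality, and that of the $Y_j'$ in $L^p$ by the von Bahr–Esseen inequality. This gives
$$\mathbb E|\Sigma-\sigma^2|^p\le C_p\big((\omega\sigma)^p+M\,\mathbb ES^p\big)\le C_p\Theta\sigma^{2p}.\qquad∎$$

### C. Proof of Lemma 3

For two sets $A,B$, put $u=(1-\mu_A)(1-\mu_B)$ and $d=\mu_{A\cap B}-\mu_A\mu_B$. Then $u+d=1-\mu_{A\cup B}$. With all sums weighted by $\nu_L(A)\nu_L(B)$,
$$\operatorname{Var}F_L=\sum_{A,B}\big[(u+d)^M-u^M\big],\qquad \mathbb EK^2=\sum_{A,B}\mu_{A\cap B}^2(u+d)^{M-2}.\tag{32}$$
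The sum of $Mu^{M-1}d$ equals $M\operatorname{Var}h_L\ge0$. Taylor's formula gives
$$(u+d)^M-u^M-Mu^{M-1}d=M(M-1)d^2\int_0^1s\,(u+d-sd)^{M-2}\,ds.$$
Here $u+d\ge1/2$ and $d\le L/M$. For $s\le1/(4L)$, we thus have $u+d-sd\ge(1-\frac1{2M})(u+d)$. The right side is therefore at least $M^2d^2(u+d)^{M-2}/(128L^2)$. To conclude, use $\mu_{A\cap B}^2\le2d^2+2\mu_A^2\mu_B^2$ and $\sum_A\nu_L(A)\mu_A^2=\mathbb E\bar K$. ∎

### D. Proof of Lemma 4

Grouping the outputs in (4) by conditional type gives the exponent
$$\Gamma(P)=\min_V\max\Big\{\sum_{a,a'}P(a,a')D\big(V(\cdot|a,a')\|W(\cdot|a)\big),\ \sum_{a,a'}P(a,a')D\big(V(\cdot|a,a')\|W(\cdot|a')\big)\Big\}.$$
The minimum is over channels with $V(z|a,a')=0$ unless $W(z|a)W(z|a')>0$. This compact set does not depend on $P$, and it is nonempty by (2). The objective is jointly continuous. Hence $\Gamma$ is continuous, and rounding $V$ to a conditional type costs $o(1)$ uniformly. The objective is convex in the joint law $P\times V$, so $\Gamma$ is convex.

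Let $V^\circ(z|a,a')=e^{d_{\rm B}(a,a')}\sqrt{W(z|a)W(z|a')}$. The average of the two terms in the maximum is $\mathbb E_Pd_{\rm B}+D(V\|V^\circ|P)$. If $P$ is symmetric, the two terms agree at $V^\circ$. This proves the last claim.

For constant composition, the claim about $h$ follows from (17). For the i.i.d. ensemble, fix $y$. The probability that one of $M-1$ codewords has a given joint type $\tilde V$ with $y$ is $\doteq e^{-n[I_Q(\tilde V)-R]^+}$. Multiply this by $\min\{W^n(y|x),e^{n\ell(\tilde V)}\}$. The expected minimum in (4) lies between the maximum and the sum of these products over $\tilde V$. Summing over $y$ gives (11). Continuity, uniformity and convexity follow as before, with $V_{Y\tilde X|X}$ as the variable of minimization, supported on $W(Y|X)W(Y|\tilde X)>0$. ∎

### E. Proof of Lemma 5

The function $J$ is finite and convex on the polytope $\{V\ll Q\times W\}$. It is therefore upper semicontinuous [26, Th. 10.2]. If a word in $\operatorname{supp}\mu$ has joint type $V$ with $y$, then, uniformly,
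$$\mu\big(A_{y,e^{n\ell(V)}}\big)\ge e^{-nJ(V)-o(n)}.\tag{33}$$
To see this, let $\tilde V$ attain $J(V)$. Consider the matrices with the prescribed integer marginals whose entries lie between the floors and ceilings of $n\tilde V$. By total unimodularity, they form a polytope with integer vertices. Since $\ell$ is linear, one vertex gives a type within $O(1/n)$ of $\tilde V$ with $\ell\ge\ell(\tilde V)$. Its conditional type class proves (33).

We evaluate $\mathbb EK^2$ from (32), with $A=A_{y,t}$ and $B=A_{y',t'}$. The set $A\cap B$ is a union of polynomially many conditional type classes. The class with joint type $V$ is included exactly when $t\le w:=e^{n\ell(V_{XY})}$ and $t'\le w':=e^{n\ell(V_{XY'})}$. Its squared probability, multiplied by $ww'$ and summed over $(y,y')$, is
$$\doteq\exp\big\{-n\big[D(V\|Q\times W\times W)+D(V\|Q\times V_{YY'})\big]\big\}.$$

By (33), a type that contributes under the truncation has $J(V_{XY}),J(V_{XY'})\ge R-o(1)$. By upper semicontinuity, all limit points of such types are feasible in (10). This proves the upper bound.

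For the lower bound, approximate by types a distribution $V$ for which both values of $J$ exceed $R$. Keep only $t\in[w/2,w]$ and $t'\in[w'/2,w']$. Every limit point of the types occurring in $A_{y,t}$ is feasible in the definition of $J(V_{XY})$. Hence $\mu_A\le1/M$ for large $n$, and likewise $\mu_B\le1/M$. The factor $(u+d)^{M-2}$ in (32) is then at least $e^{-2}$, which proves the lower bound.

For the strict inequality, let $R<R'<I(Q,W)$, and let $V$ attain (3) at rate $R'$. Then $I_Q(V)\ge R'$, since otherwise a small step toward $Q\times W$ would lower the objective. The identity $D(V\|Q\times W)=I_Q(V)-H(V_Y)-\ell(V)$ and the optimality of $V$ show that $J(V)=I_Q(V)$.

Let $Y,Y'$ be conditionally independent given $X$, each with joint law $V$. This choice is feasible in (10) at rate $R'$, and it gives
$$E_{\rm var}(R')\le2R'+2E_{\rm rce}(R')-\big[2D(V_X\|Q)+I(Y;Y')\big].$$
If $Y$ and $Y'$ are independent, then $\operatorname{Var}V(z|X)=0$ for each $z$, so $X$ and $Y$ are independent. The bracket therefore vanishes only if $I_Q(V)=0$. By continuity, it is bounded away from zero on the compact set $\{I_Q\ge R\}$. Now let $R'\downarrow R$. ∎

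### F. Proof of Lemma 6

The function $D(P\|Q\times Q)+\alpha\Gamma(P)$ has minimum $2R+\alpha\Delta_\alpha$, attained only at $P_\alpha$. Hence $M^2\mathbb Eq^\alpha\doteq e^{-n\alpha\Delta_\alpha}$, and far pairs contribute an exponentially small fraction. Markov's inequality gives $b_n\le e^{-n\Delta_\alpha+o(n)}$.

For $\alpha'<\alpha$, types tending to $P_{\alpha'}$ have probability exponentially larger than $M^{-2}$, and they have $q\doteq e^{-n\Delta_{\alpha'}}$. Letting $\alpha'\uparrow\alpha$ gives the matching lower bound on $b_n$. Since $|\ln(q/b_n)|\le Cn$, the bound for far pairs extends to $\beta$ close to $\alpha$. This proves (i).

Now let $u_n\doteq b_n$. Types tending to $P_{\alpha'}$ with $\alpha'\downarrow\alpha$ give $\mathbb P[q>u_n]\ge M^{-2}e^{-o(n)}$. By (i), conditionally on $q>u_n$, the joint type converges in probability to $P_\alpha$.

Fix $a,a'$ with $\zeta=e^{-2d_{\rm B}(a,a')}<1$. From a matrix $N$ of joint letter counts, form $N'$ by replacing one $(a,a)$ and one $(a',a')$ with $(a,a')$ and $(a',a)$. This preserves both marginals. We claim that, whenever $N/n\to P_\alpha$,
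$$\frac{\mathbb P[N']}{\mathbb P[N]}\to\zeta^{-\alpha},\qquad \frac{q(N')}{q(N)}\to\zeta.\tag{34}$$
In both ensembles, the first ratio equals $N_{aa}N_{a'a'}/((N_{aa'}+1)(N_{a'a}+1))$. Its limit follows from (5).

For the second ratio, positions with equal input letters do not affect $q$. Expand $q(N)$ over the arrays $k$ that count the output letters at each pair of unequal input letters. Bounding the minimum by the geometric mean, the term for $k$ is at most $\exp(-n\mathbb E_{N/n}d_{\rm B})$ times the multinomial probability of $k$ under $V^\circ$. Also, $q(N)\doteq e^{-n\Delta_\alpha}$. So the arrays whose frequencies differ from $V^\circ$ by a fixed amount carry an exponentially small fraction of $q(N)$. The same holds for $N'$.

Choose $z$ with $W(z|a)W(z|a')>0$, and add one to $k(a,a',z)$ and to $k(a',a,z)$. This is a bijection onto the arrays for $N'$ in which these two entries are positive. It multiplies both likelihoods by $W(z|a)W(z|a')$, so it multiplies the term for $k$ by
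$$\frac{N_{aa'}+1}{k(a,a',z)+1}\cdot\frac{N_{a'a}+1}{k(a',a,z)+1}\,W(z|a)W(z|a').$$
This factor tends to $\zeta$ as the frequencies tend to $V^\circ$, which proves (34).

Combining (34) with the conditional concentration at $P_\alpha$, we obtain, for each $\epsilon>0$ and $u=u_n$,
$$\mathbb P[q>(1+\epsilon)\zeta u]\le(1+\epsilon)\zeta^{-\alpha}\,\mathbb P[q>u],\qquad \mathbb P[q>(1-\epsilon)\zeta u]\ge(1-\epsilon)\zeta^{-\alpha}\,\mathbb P[q>u].\tag{35}$$
This holds along every sequence $u_n\doteq b_n$. By a diagonal argument, there is $\delta>0$ such that (35) holds for all large $n$ and all $u$ with $|\ln(u/b_n)|\le\delta n$.

Start from $\Pi_n(1,\infty)\le1$, and iterate the first inequality downward and the second upward. For $\epsilon$ small in terms of $\gamma$, this proves (ii) when $|\ln t|\le\delta n$. Outside that range, (i) and Markov's inequality give $\Pi_n(t,\infty)\le e^{o(n)}t^{-\alpha}$, which suffices.

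By (ii), the sequence $\Pi_n$ is vaguely relatively compact and no mass escapes to infinity. Taking $u=tb_n$ in (35), and letting $n\to\infty$ and then $\epsilon\downarrow0$, gives (7). The inequalities $\Pi_n(1,\infty)\le1\le\Pi_n[1,\infty)$ pass to the limit.

For a nonlattice channel, the numbers $\zeta$ generate a dense subgroup of $(0,\infty)$. The right-continuous function $t^\alpha\Pi(t,\infty)$ is invariant under this subgroup, so it is constant. The inequalities at $t=1$ show that the constant is $1$. ∎
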